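# Population estimation under bounded sampling bias: order-optimal sample sizes and exact accuracy thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a population size $k$ to relative accuracy $\alpha\le1/2$, with error probability $\delta\le1/20$, when the sampling probabilities may differ by a known factor $\kappa$. We give a stopping rule whose worst-case sample size is optimal for every $k$, up to factors depending only on an upper bound for $\kappa$. For fixed $\alpha$, $\delta$ and $\kappa$ this size has order $k^{1-1/h}$, and we locate exactly the accuracies at which the integer $h$ changes. For small bias, high accuracy, high confidence and large populations, we also find the leading constant away from these thresholds.

## I. SUMMARY

Recapture counts are used to measure animal populations and large sets that can be accessed only by sampling [1]–[4]. The guarantees in these works assume that all individuals are equally likely to be drawn. We extend the guarantee of [1] to unequal probabilities and determine what the extension costs.

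A population of size $k$ is a set of $k$ labels with positive probabilities $p_i$ summing to one. It is *balanced* if $\max p_i\le\kappa\min p_i$, so that $1/(\kappa k)\le p_i\le\kappa/k$. A rule, possibly randomized, draws independent samples, stops after $N$ of them, and outputs $\hat k$. It is *reliable* if on every balanced population it stops almost surely and
$$\Pr(|\hat k-k|>\alpha k)\le\delta .$$
The rule knows $\alpha$, $\delta$ and $\kappa$, but has no bound on $k$.

Let $M$ be the number of distinct labels in a sample, and $\Phi_j$ the number appearing exactly $j$ times. For instance, $a,b,a,d,a,b,e$ has $M=4$, $\Phi_1=2$ and $\Phi_2=\Phi_3=1$.

### A. Earlier approaches

Orlitsky, Santhanam and Viswanathan [1, Theorem 11 and Corollary 12] treat $\kappa=1$. They sample until the $r$th repeat, a design going back to Goodman [3], and show that $r$ of order $\alpha^{-2}\ln(1/\delta)$ suffices. For large $k$ this takes about $\sqrt{2kr}$ samples. Bressan, Peserico and Pretto [4] prove a comparable guarantee for every $k$ with Schnabel's estimate [2].

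For unequal probabilities, Harris [5] and Efron and Thisted [6] bound the unseen part of a population through the counts $\Phi_j$. Without a restriction on the probabilities there is no useful upper confidence limit [7]. If every probability is at least a known $1/K$, then order $K/\log K$ samples are necessary and sufficient for an error of a small fixed fraction of $K$ [9], [10]. After a rough first estimate, this gives $O(k/\log k)$ samples in our problem for fixed $\alpha,\delta,\kappa$. It is the best earlier bound we know of for general $\alpha$ and $\kappa$. A constraint similar to ours is studied for the missing mass in [12].

We borrow several ideas. Searching over populations that fit the counts appears in [6], [9]. Moment-matching lower bounds appear in [8]. Chebyshev polynomials and independent random weights are used as in Wu and Yang [10], and the duality between the two sides is developed in [11].

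### B. Our approach

Section II defines thresholds $1=\alpha_1\ge\alpha_2\ge\cdots$, which depend only on $\kappa$ and tend to zero at least geometrically. For even $h$ and $\kappa>1$,
$$\alpha_h=1\Big/T_h\!\left(\frac{\kappa+1}{\kappa-1}\right),$$
where $T_h$ is the Chebyshev polynomial. Put $L=\ln(1/\delta)$ and
$$t_*(k)=\inf\left\{s+h\left(\frac{L}{k(\alpha e^s-\alpha_h)^2}\right)^{1/h}:\ h\ge2,\ s\ge0,\ \alpha e^s>\alpha_h\right\}.\tag{1}$$
We prove the following.

- Once $k$ exceeds a constant multiple of $L/\alpha$, the optimal worst-case sample size has order $kt_*(k)$. Theorem 8 also gives the order for all smaller $k$.
- For fixed $\kappa$, fixed $\alpha\in(\alpha_h,\alpha_{h-1}]$ and large $k/L$, the order is $k^{1-1/h}L^{1/h}$ (Corollary 9). For fixed $\delta$ this is polynomially smaller than $k/\log k$.
- Suppose $\alpha,\delta\to0$, $k\alpha^2/L\to\infty$, and $\alpha$ stays a constant factor inside $(\alpha_h,\alpha_{h-1})$ for a fixed $h$. Then the least sample size that can be guaranteed with probability $1-\delta$ is asymptotic to $(h!\,rk^{h-1})^{1/h}$, where $r=2L/(\alpha-\alpha_h)^2$ (Theorem 10).

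A sample of the last size contains about $r$ individuals seen $h$ times. The setting of [1] is $\kappa=1$, $h=2$, $\alpha_2=0$.

Throughout, $0<\alpha\le1/2$, $0<\delta\le1/20$ and $1\le\kappa\le\kappa_0$, where $\kappa_0$ is arbitrary. Unless stated otherwise, $c$, $C$ and implied constants depend only on $\kappa_0$ and may change between occurrences. We write $y_+=\max(y,0)$. We count samples and make no claim about running time.

## II. PRELIMINARIES: WHAT $h$ MOMENTS DETERMINE

A *configuration of order* $h\ge1$ is a sequence $0<x_0<\dots<x_h$ such that $x_j\le\kappa x_i$ whenever $i$ and $j$ have the same parity. Define
$$\ell_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i},\qquad v(x)=\frac1{\sum_i|\ell_i|},\qquad \alpha_h=\sup_x v(x).$$
For $\kappa=1$ and $h\ge2$ there is no configuration, and we set $\alpha_h=0$.

The sign of $\ell_i$ is $(-1)^i$, and Lagrange interpolation gives
$$P(0)=\sum_i\ell_iP(x_i)\qquad\text{whenever }\deg P\le h.\tag{2}$$
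Since $v$ is invariant under scaling, we may take $x_0=1$. Let $\theta=1-\kappa^{-2}$.

**Lemma 1.** We have $\alpha_1=1$. For $h\ge2$ and $\kappa>1$:

(a) Every configuration has $x_h\le\kappa^2x_0$, and the supremum $\alpha_h$ is attained.

(b) If $x^-=(x_0,\dots,x_{h-1})$, then $v(x)\le\theta v(x^-)$. Hence $\alpha_h\le\theta\alpha_{h-1}$.

(c) $\alpha_h\ge1/T_h\big(\frac{\kappa+1}{\kappa-1}\big)$, with equality for even $h$.

*Proof.* In order one, $v=(x_1-x_0)/(x_1+x_0)$ and the ratio $x_1/x_0$ is unrestricted.

(a) We have $x_h\le\kappa x_1$ and $x_1<x_2\le\kappa x_0$. Each factor of $|\ell_i|$ is thus at least $\kappa^{-2}$, so $v\to0$ when two points merge. Compactness gives a maximizer.

(b) Appending $x_h$ multiplies each earlier $|\ell_i|$ by $x_h/(x_h-x_i)\ge1/\theta$.

(c) Apply (2) to the Chebyshev polynomial of $[1,\kappa]$. Its $h+1$ extremal points form a configuration with $\sum|\ell_i|=T_h(\frac{\kappa+1}{\kappa-1})$. For even $h$ every configuration with $x_0=1$ lies in $[1,\kappa]$, so (2) shows that the sum cannot be smaller. ∎

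The next lemma is used to compare two populations. Their scales are unknown, so their probabilities may lie in different intervals.

**Lemma 2.** Let $h\ge2$, $I=[a,\kappa a]$ and $I'=[a',\kappa a']$, with $a,a'\ge z>0$. There is a polynomial $R(x)=\sum_{j=0}^hc_jx^j$ with $c_0=1$ and $|c_j|\le\binom hjz^{-j}$ such that
$$R\le\alpha_h\ \text{ on } I,\qquad R\ge-\alpha_h\ \text{ on } I'.$$

*Proof.* If $I\cap I'$ has at most one point, take $R=(1-x/a)(1-x/(\kappa a))$.

Otherwise minimize $b=\max\{\max_IR,\ \max_{I'}(-R)\}$ over polynomials of degree at most $h$ with $R(0)=1$. This objective dominates the norm $\max_{I\cap I'}|R|$. Hence a minimizer exists and has $b>0$.

The sets $E_+=\{x\in I:R(x)=b\}$ and $E_-=\{x\in I':R(x)=-b\}$ are compact and disjoint. Suppose that no $h+1$ increasing points alternate between them. Then some polynomial $Q$ of degree at most $h-1$ is positive on $E_+$ and negative on $E_-$. For small $\lambda>0$, the polynomial $R-\lambda xQ$ has a smaller objective, a contradiction.

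So there are $h+1$ alternating points. Those of one parity lie in $I$ and the others in $I'$, so they form a configuration $x$. By (2), $1=b\sum|\ell_i|$, whence $b=v(x)\le\alpha_h$. The alternation also gives $h$ real roots $z_i\ge z$. Thus $R=\prod_i(1-x/z_i)$, which bounds the coefficients. ∎

Conversely, there are measures with different total masses and nearly equal moments.

**Lemma 3.** Let $0<\beta<1$, let $h$ be the least index with $\alpha_h<\beta$, and let $X=\max\{\kappa^2,\frac{1+\beta}{1-\beta}\}$. There are finitely supported measures $\nu,\nu'$ on $[1,X]$, of masses $(1+\beta)/2$ and $(1-\beta)/2$, each supported in an interval with endpoint ratio at most $\kappa$, such that $d_j=\int x^j\,d(\nu-\nu')$ satisfies
$$d_j=0\ \ (1\le j<h),\qquad |d_h|\le\kappa^2X^h(\beta-\alpha_h),\qquad |d_j|\le\kappa^2(2X)^j(\beta-\alpha_j)\ \ (j>h).$$

*Proof.* A configuration in $[1,X]$ of order $g$ and value $v$ defines a pair of measures: place mass $v|\ell_i|$ at $x_i$, in $\nu$ for even $i$ and in $\nu'$ for odd $i$. By (2), the masses are $(1\pm v)/2$ and $d_1=\dots=d_g=0$. The Lagrange remainder formula for $x^j$ at $0$ gives
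$$|d_j|\le v\binom j{g+1}X^j\qquad(j>g).$$

*Case $\alpha_h\le\theta\beta$.* If $h=2$, use the configuration $(1,\frac{1+\beta}{1-\beta})$. If $h\ge3$, take the pair of a maximizing configuration of order $h-1$, with weight $\beta/\alpha_{h-1}$. Give the remaining weight to the pair in which both measures have mass $1/2$ at $x_1$. The support condition is preserved because $x_0<x_1<x_2$.

Either way, $|d_j|\le\beta\binom jhX^j$ for $j\ge h$. For these $j$ we have $\alpha_j\le\theta\beta$, that is, $\beta\le\kappa^2(\beta-\alpha_j)$.

*Case $\alpha_h>\theta\beta$.* Let $x$ be a maximizer of order $h$. Then $v^-=v(x^-)\ge\alpha_h/\theta>\beta$. Mix the pairs of $x$ and $x^-$, giving the latter weight $w=(\beta-\alpha_h)/(v^--\alpha_h)$. This adds no support points. Since $v^--\alpha_h\ge v^-/\kappa^2$,
$$|d_h|\le wv^-X^h\le\kappa^2X^h(\beta-\alpha_h).$$
For $j>h$ we have $|d_j|\le\beta(2X)^j$ and $\alpha_j\le\theta\beta$, and we conclude as before. ∎

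## III. THE COINCIDENCE APPROACH

The rule has two stages. The first uses ordinary repeats to bracket $k$. The second uses individuals seen up to $h$ times.

### A. Bracketing $k$

Fix $0<\eta\le1/2$ and sample until $r_0=\lceil3\eta^{-2}\ln(4/\delta)\rceil$ repeats have occurred. As in [2], [4], let $W$ be the sum, over all draws, of the number of distinct labels seen before that draw. Put
$$k_-=\frac{W}{\kappa(1+\eta)r_0},\qquad k_+=\frac{\kappa W}{(1-\eta)r_0}.$$

**Lemma 4.** With probability at least $1-\delta/2$, we have $k_-\le k\le k_+$ and this stage uses $O(\sqrt{kr_0}+r_0)$ samples.

*Proof.* Let $A_n$ be the sum of the conditional probabilities of a repeat in the first $n$ draws, and let $R_n$ be the number of repeats. For real $\lambda$, the process $\exp(\lambda R_n-(e^\lambda-1)A_n)$ is a supermartingale, as in [13]. The stage ends by time $k+r_0$. Let $A$ be the final value of $A_n$.

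Optional stopping and Markov's inequality, with $\lambda=-\ln(1\pm\eta)$, give
$$\Pr(|A-r_0|\ge\eta r_0)\le\big((1+\eta)e^{-\eta}\big)^{r_0}+\big((1-\eta)e^{\eta}\big)^{r_0}\le2e^{-r_0\eta^2/3}\le\delta/2.$$
Since $W/(\kappa k)\le A\le\kappa W/k$, the bracket holds outside this event, and then $W=O(kr_0)$. Finally, the stage uses $M+r_0$ samples, and $W\ge M^2/2$. ∎

### B. Consistent populations

Given $h\ge2$ and $n$, draw a fresh sample whose size is Poisson with mean $n$. From now on $M$ and $\Phi_j$ refer to this sample. For a candidate population $p$ put
$$\phi_j(p)=\sum_i e^{-np_i}\frac{(np_i)^j}{j!},\qquad L_j=L+j+2.$$
A balanced candidate of size $k'\in[k_-,k_+]$ is *consistent* if, with $\Phi_0=k'-M$,
$$|\Phi_j-\phi_j(p)|\le\sqrt{2L_j\phi_j(p)}+L_j\qquad(0\le j\le h).\tag{3}$$
Set $z=n/(\kappa k_+)$ and $B=\kappa^2k_+/k_-$, and define
$$E_1=\frac{\sqrt{2k_+}}{k_-}\,e^{-z/2}\sum_{j=0}^h\binom hj\sqrt{L_j\,j!\,(B/z)^j},\qquad E_2=\frac1{k_-}\sum_{j=0}^h\binom hj\frac{j!\,L_j}{z^j}.$$

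**Lemma 5.** The sizes $k_1\ge k_2$ of any two consistent populations satisfy
$$\frac{k_1-k_2}{k_1+k_2}\le\alpha_he^{-z}+E_1+E_2.\tag{4}$$

*Proof.* Write $\phi_j,\phi_j'$ for the means of the two populations. All their rates $np_i$ lie in $[z,Bz]$. Hence $\phi_j,\phi'_j\le\bar\phi_j:=k_+e^{-z}(Bz)^j/j!$. With $e_j=2\big(\sqrt{2L_j\bar\phi_j}+L_j\big)$, consistency gives
$$|(k_1-\phi_0)-(k_2-\phi_0')|\le e_0,\qquad|\phi_j-\phi_j'|\le e_j\quad(1\le j\le h).$$

Apply Lemma 2 to intervals containing the two sets of rates. Sum $e^{-x}R(x)$ over the rates of each population and subtract:
$$\phi_0-\phi_0'+\sum_{j=1}^hc_j\,j!\,(\phi_j-\phi'_j)\le\alpha_h(\phi_0+\phi_0')\le\alpha_he^{-z}(k_1+k_2).$$
Therefore
$$k_1-k_2\le\alpha_he^{-z}(k_1+k_2)+\sum_{j=0}^h\binom hj j!\,z^{-j}e_j.$$
Divide by $k_1+k_2\ge2k_-$. ∎

### C. The rule

The right side of (4) is known before the second sample is drawn. Put $g(k)=\min(k,1/\alpha)$ and
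$$n_c=\big\lceil\kappa k_+\ln(e\,g(k_+))+\kappa\, g(k_+)\ln(2/\delta)\big\rceil.$$

1. Find the least positive integer $n\le n_c$ for which some $h\ge2$ makes the right side of (4) at most $\alpha$.
2. If there is one, draw the Poisson sample. Output $\hat k=2k_1k_2/(k_1+k_2)$, where $k_1$ and $k_2$ are the largest and smallest consistent sizes. If nothing is consistent, output $1$.
3. If there is no such $n$, draw $n_c$ samples and output the number of distinct labels.

**Lemma 6.** The rule is reliable.

*Proof.* Condition on a first stage with $k_-\le k\le k_+$. By Lemma 4, it suffices to bound the conditional error probability by $\delta/2$.

In step 2 the label counts are independent. For the true population each $\Phi_j$, including $\Phi_0$, is a sum of independent indicators with mean $\phi_j$. By Bernstein's inequality, (3) fails with probability at most $\sum_j2e^{-L_j}\le\delta/2$. If it holds, then $k_2\le k\le k_1$. Lemma 5 gives $(1-\alpha)k_1\le\hat k\le(1+\alpha)k_2$, so the estimate is accurate.

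In step 3 an error requires $u=\lfloor\alpha k\rfloor+1$ unseen labels. Since $k/u\le g(k_+)$, this has probability at most $(ek/u)^ue^{-n_cu/(\kappa k)}\le\delta/2$. ∎

The Poisson sample has size at most $n+O(\sqrt{nL}+L)$ with probability at least $1-\delta/2$. We use this together with Lemma 4 in the upper bounds below.

## IV. TOO FEW COINCIDENCES: POPULATIONS THAT LOOK ALIKE

Let $k\ge144L/\alpha$, $m=4\sqrt{\alpha L/k}$ and $\beta=\alpha+m$. Then $\beta\le4\alpha/3\le2/3$. Take $\nu,\nu'$ from Lemma 3, so that $X\le\max(\kappa_0^2,5)$. Define the probability measure $\pi=2\nu/(1+\beta)$. Let $\pi'$ be $2\nu'/(1+\beta)$ together with an atom at $0$ of mass $\omega=2\beta/(1+\beta)\le4/5$.

The differences $\Delta_j$ between the moments of $\pi$ and $\pi'$ satisfy
$$\Delta_0=\Delta_1=0,\qquad|\Delta_j|\le2|d_j|\le C^j(\beta-\alpha_j)_+\quad(j\ge2).\tag{5}$$
For $t>0$, let $q$ and $q'$ be the laws of a Poisson variable with mean $tx$, where $x$ is drawn from $\pi$ and $\pi'$ respectively. Then
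$$q'(j)\ge\frac{e^{-Xt}\,t^j}{5\,j!},\qquad|q(j)-q'(j)|\le\frac{t^j}{j!}\sum_{l\ge0}\frac{t^l}{l!}|\Delta_{j+l}|,\tag{6}$$
where the second inequality comes from expanding $e^{-tx}$. Let $P$ and $P'$ be the $k$-fold products of $q$ and $q'$.

**Lemma 7.** Suppose a reliable rule has $\Pr(N\le n)\ge\rho$ on every balanced population of size $k$. Then some randomized test has an acceptance event $F$ with
$$P(F)\ge\rho-\delta-\Pr(\mathrm{Poisson}(kt)<n),\qquad P'(F)\le2\delta.$$

*Proof.* Give $k$ labels independent weights, all from $\pi$ or all from $\pi'$. Let each label arrive in a Poisson process with rate equal to its weight. Given the weights, the arrivals are independent samples from a balanced population, consisting of the labels of positive weight.

The counts up to time $t$ have law $P$ or $P'$. Given the counts, the order of arrival is uniformly random in both cases, so a test can simulate it. Let $F$ be the event that the rule stops within these arrivals and outputs at least $(1-\alpha)k$.

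Under $\pi$ the size is $k$ and the total rate is at least $k$. This gives the first bound.

Under $\pi'$ the number $J$ of zero weights is binomial with parameters $k$ and $\omega$. Put $\omega_0=2\alpha/(1+\alpha)$. Then $\omega-\omega_0\ge0.8m$ and $\omega\le3\alpha$, so Chernoff's bound gives
$$\Pr(J\le k\omega_0)+\Pr(J=k)\le e^{-0.64km^2/(6\alpha)}+0.8^k\le\delta^{1.7}+\delta^2\le\delta.$$
Outside these events the population is nonempty and $(1+\alpha)(k-J)<(1-\alpha)k$. Then $F$ entails an error, which has probability at most $\delta$. ∎

## V. MULTIPLE COINCIDENCES: THE OPTIMAL SAMPLE SIZE

### A. The order for every population size

**Theorem 8.** There are positive constants $C_0,c,C$, depending only on $\kappa_0$, with the following property. For $\kappa\le\kappa_0$, $\alpha\le1/2$, $\delta\le1/20$ and $k\ge1$, put
$$n_*(k)=\begin{cases}k\,t_*(k),&k\ge C_0L/\alpha,\\ k\ln(e+k/L)+L\min(k,1/\alpha),&k<C_0L/\alpha.\end{cases}$$

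(a) The reliable rule of Section III, with $\eta=1/2$, has $\Pr(N\le Cn_*(k))\ge1-\delta$ on every balanced population of size $k$.

(b) Every reliable rule has $\Pr(N>cn_*(k))>1/2$ on some balanced population of size $k$.

*Proof.* First let $k\ge C_0L/\alpha$, where $C_0\ge144$ is sufficiently large. In (1), either $s\ge1$ or $\alpha e^s\le2$. It follows that
$$t_*\ge\sqrt{L/k}.\tag{7}$$

*Upper bound.* By (7), the first stage and the Poisson fluctuation are within the stated budget. It remains to show that step 1 can be satisfied with $n=O(kt_*)$ when the bracket is correct. If $n_c$ is smaller than this $n$, the rule only uses fewer samples. With a correct bracket, $k_\pm=\Theta(k)$ and $B=O(1)$.

Choose $(h,s)$ in (1) with $s+\tau\le2t_*$, where
$$\gamma=\alpha e^s-\alpha_h,\qquad\tau=h\big(L/(k\gamma^2)\big)^{1/h}.$$
Thus $\sqrt{L/k}=\gamma(\tau/h)^{h/2}$. Take $n=\lceil\kappa k_+D(s+\tau)\rceil$ for a large constant $D$, so that $z\ge D(s+\tau)$.

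We have $L_j\le2^{j+1}L$, $j!\le h^j$ and $e^{-z/(4h)}\le\min(1,2\sqrt{h/z})$. Hence, for large $D$,
$$E_1\le C\sqrt{L/k}\;e^{-z/2}\big(1+\sqrt{2Bh/z}\big)^h\le\gamma e^{-z/4}(C\tau/z)^{h/2}\le\gamma e^{-s}/4.$$
Also $E_2\le C(L/k)\sum_{j=0}^h(2h/z)^j$.

If $z\le4h$, then $s\le h$ and the last sum is at most $2(4h/z)^h$. Since $\gamma\le e^s$,
$$E_2\le\gamma^2(C/D)^h\le\gamma e^{-s}(Ce^2/D)^h\le\gamma e^{-s}/4.$$
The right side of (4) is then at most $(\alpha_h+\gamma)e^{-s}=\alpha$.

If $z>4h$, then $E_2\le CL/k\le\alpha/4$ for large $C_0$. Moreover $z\ge\max(8,2s)$, so $\alpha_he^{-z}\le\alpha e^{s-z}\le\alpha/4$. As $E_1\le\alpha/4$, the right side of (4) is again at most $\alpha$.

*Lower bound.* Use Section IV with $t=c_1t_*$, where $c_1$ is a small constant with $Xc_1\le1/4$. By (6), the Cauchy–Schwarz inequality and (5),
$$\chi^2:=\sum_j\frac{(q(j)-q'(j))^2}{q'(j)}\le5e^{(X+1)t}\sum_j\frac{(2t)^j\Delta_j^2}{j!}\le e^{2Xt}\sum_{j\ge2}\Big(\frac{Ct}j\Big)^j(\beta-\alpha_j)_+^2 .$$
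Put $\gamma_j=(\alpha e^{t_*/2}-\alpha_j)_+$. Taking $s=t_*/2$ in (1) shows that $k\gamma_j^2\le L(2j/t_*)^j$ for all $j\ge2$.

If $t_*\ge2$, then $\beta e^{Xt}\le\alpha e^{t_*/2}$, so $e^{Xt}(\beta-\alpha_j)_+\le\gamma_j$. If $t_*<2$, then $e^{Xt}(\beta-\alpha_j)_+\le\gamma_j+2m$, and $km^2\le8L\le8L(2j/t_*)^j$. In both cases
$$k\chi^2\le L\sum_{j\ge2}(Cc_1)^j\le L/10$$
for a small $c_1$ that does not depend on $C_0$.

By (7), $\Pr(\mathrm{Poisson}(kt)<kt/2)\le e^{-kt/8}\le\delta$ once $C_0$ is large. Suppose that a reliable rule has $\Pr(N\le kt/2)\ge1/2$ on all balanced populations of size $k$. Lemma 7 and the Cauchy–Schwarz inequality give
$$0.16\le P(F)^2\le P'(F)(1+\chi^2)^k\le2\delta^{0.9}<0.14,$$
a contradiction.

*Small populations.* Now let $k<C_0L/\alpha$ and write $g=g(k)$. The upper bound follows from Lemma 4, from $n_c=O(k\ln(eg)+Lg)$, and from $k\ln(eg)\le k\ln(k/L)+Lg$.

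For the lower bound, embed a uniform population of size $k$ in one of size $k'$, the least integer above $k(1+\alpha)/(1-\alpha)$. Then $k'/k\le1+5/g$. The first $n$ draws from the larger population all fall in the smaller one with probability at least $e^{-5n/g}$. No estimate is accurate for both sizes. So if $\Pr(N\le n)\ge1/2$ on the smaller population, then $0.45e^{-5n/g}\le\delta$, and $n\ge Lg/7$.

This proves (b) when $k/L$ is bounded by a constant. Otherwise $\alpha'=C_0L/k$ lies in $(\alpha,1/2]$. The rule is also reliable at accuracy $\alpha'$, where the lower bound already proved applies. Since $hy^{1/h}\ge\frac12\ln y$ for $y>0$, every value in (1) at accuracy $\alpha'$ is at least
$$s+\tfrac12\ln\frac{L}{k\alpha'^2e^{2s}}=\tfrac12\ln\frac{k}{C_0^2L}.$$
This gives a lower bound of order $k\ln(e+k/L)$. The larger of the two lower bounds has order $n_*(k)$. ∎

**Corollary 9.** Fix $\kappa\ge1$ and $\alpha\le1/2$, and let $h\ge2$ satisfy $\alpha_h<\alpha\le\alpha_{h-1}$. For sufficiently large $k/L$,
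$$n_*(k)=\Theta\big(k^{1-1/h}L^{1/h}\big),$$
with constants depending on $\kappa$ and $\alpha$.

*Proof.* Put $u=(L/k)^{1/h}$. Taking $s=0$ gives $t_*=O(u)$.

To see that $t_*\ge u$, it is enough to consider pairs $(j,s)$ allowed in (1) with $s<u$. For small $u$, Lemma 1(b) forces $j\ge h-1$. If $j\ge h$, then $\alpha e^s-\alpha_j\le1$, so the second term in (1) is at least $u$. If $j=h-1$, then $\alpha e^s-\alpha_j\le\alpha(e^s-1)\le u$, so that term is at least $u^{(h-2)/(h-1)}\ge u$. ∎

**Example 1.** Let $\kappa=2$. Lemma 1 gives $\alpha_2=1/17$, $1/99\le\alpha_3\le3/68$ and $\alpha_4=1/577$. At fixed confidence, accuracies of $10\%$, $5\%$ and $1\%$ therefore have optimal sample sizes of order $k^{1/2}$, $k^{2/3}$ and $k^{3/4}$ respectively.

### B. The leading constant for small bias

**Theorem 10.** Fix $h\ge2$ and $0<\zeta<1$. Let the parameters vary so that $\alpha\to0$, $\delta\to0$, $k\alpha^2/L\to\infty$, and
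$$\alpha_h\le(1-\zeta)\alpha,\qquad\alpha\le(1-\zeta)\alpha_{h-1}.$$
Put
$$r=\frac{2\ln(1/\delta)}{(\alpha-\alpha_h)^2},\qquad n_0=\big(h!\,r\,k^{h-1}\big)^{1/h}.$$

(a) The reliable rule of Section III, with $\eta=\sqrt\alpha$, has $\Pr(N\le(1+o(1))n_0)\ge1-\delta$ on every balanced population of size $k$.

(b) For each fixed $\epsilon\in(0,1)$, eventually no reliable rule has $\Pr(N\le(1-\epsilon)n_0)\ge1-\delta$ on every balanced population of size $k$.

*Proof.* Constants may now depend on $h$, $\zeta$ and $\epsilon$. Put $\gamma=\alpha-\alpha_h\ge\zeta\alpha$. Since $\alpha_h\to0$, Lemma 1(c) gives $\kappa\to1$. Also $r/k\to0$, so eventually $n_0\ge\sqrt{kr}\ge r$, and $L=o(n_0)$.

(a) On the event of Lemma 4, the first stage uses $O(\sqrt{kL/\alpha})=o(n_0)$ samples, $k_\pm=(1+o(1))k$, and $B\to1$. Fix $\lambda>1$ and take $n=\lceil\lambda n_0\rceil$. Then $z\to0$, so the terms with $j=h$ dominate $E_1$ and $E_2$:
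$$E_1=(1+o(1))\sqrt{\frac{2L\,h!}{kz^h}}=(1+o(1))\lambda^{-h/2}\gamma,\qquad E_2=(1+o(1))\frac{L\,h!}{kz^h}=O(\gamma^2).$$
Eventually the right side of (4) is at most $\alpha$. As $\lambda>1$ is arbitrary, (a) follows.

(b) Suppose such a rule exists, and use Section IV with $t=(1-\epsilon/2)n_0/k\to0$. We have
$$\Pr\big(\mathrm{Poisson}(kt)<(1-\epsilon)n_0\big)\le e^{-\epsilon^2n_0/8}\le\delta.$$
Lemma 7 with $\rho=1-\delta$ therefore implies
$$\sum\min(P,P')\le5\delta.\tag{8}$$

Here $m=o(\gamma)$, so the index in Lemma 3 is eventually $h$. Also $X\to1$ and $\omega\to0$. Thus $\Delta_j=0$ for $j<h$, $|\Delta_h|\le(2+o(1))\gamma$, and $|\Delta_j|\le C^j\gamma$ for $j>h$. For $j\le h$, both $q(j)$ and $q'(j)$ equal $(1+o(1))t^j/j!$.

Write $H_j=\big(\sqrt{q(j)}-\sqrt{q'(j)}\big)^2$. By (6),
$$H_h\le(1+o(1))\frac{\gamma^2t^h}{h!},\qquad\sum_{j\ne h}H_j=O(\gamma^2t^{h+1}).$$
With $\sigma=(1-\epsilon/2)^h<1$, these read
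$$kH_h\le(2\sigma+o(1))L,\qquad k\sum_{j\ne h}H_j=o(L).$$
Hence $b=\sum_j\sqrt{q(j)q'(j)}=1-\frac12\sum_jH_j$ satisfies $b\to1$ and $b^k\ge e^{-(\sigma+o(1))L}$.

Let $\xi=\ln(q/q')$, and let $\mathbb E_0$ denote expectation under $\sqrt{qq'}/b$. We have
$$H_j=4\sqrt{q(j)q'(j)}\,\sinh^2(\xi(j)/4),\qquad\mathbb E_0\sinh(\xi/2)=0.$$
For real $y$,
$$y^2\le16\sinh^2(y/4),\qquad|y-2\sinh(y/2)|\le C\min(|y|,1)\sinh^2(y/4).$$
Since $\xi(h)\to0$, it follows that $k\mathbb E_0\xi^2=O(L)$ and $k|\mathbb E_0\xi|=o(L)$.

The sum $\Lambda$ of $k$ independent copies of $\xi$ thus has $\mathbb E_0|\Lambda|=o(L)$. By Jensen's inequality,
$$\sum\min(P,P')=b^k\,\mathbb E_0e^{-|\Lambda|/2}\ge\delta^{\sigma+o(1)}.$$
As $\sigma<1$ and $\delta\to0$, this contradicts (8). ∎

## REFERENCES

[1] A. Orlitsky, N. P. Santhanam and K. Viswanathan, "Population estimation with performance guarantees," *Proc. IEEE ISIT*, 2007.

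[2] Z. E. Schnabel, "The estimation of the total fish population of a lake," *Amer. Math. Monthly*, vol. 45, 1938.

[3] L. A. Goodman, "Sequential sampling tagging for population size problems," *Ann. Math. Statist.*, vol. 24, 1953.

[4] M. Bressan, E. Peserico and L. Pretto, "Simple set cardinality estimation through random sampling," arXiv:1512.07901.

[5] B. Harris, "Determining bounds on integrals with applications to cataloging problems," *Ann. Math. Statist.*, vol. 30, 1959.

[6] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, vol. 63, 1976.

[7] C. X. Mao and B. G. Lindsay, "Estimating the number of classes," *Ann. Statist.*, vol. 35, 2007.

[8] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, 2009.

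[9] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *Proc. ACM STOC*, 2011.

[10] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[12] "Minimax missing-mass estimation beyond uniformity," arXiv:2612.09184, 2026.

[13] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Ann. Probab.*, vol. 1, 1973.
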